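# Spanning Trees and a Hall Condition Decide Which Networks Support Robust Constrained Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral-feedback algorithm of Wang, Mou and Anderson solves convex problems in $\mathbb R^n$ with local linear constraints while each agent shares $n$ scalars, but it diverges under a constant disturbance in its integrators. We determine exactly how much must be shared to remove this defect. The network is any collection of scalar channels, each with one sender and an arbitrary set of listeners, and the algorithm is any smooth time-invariant dynamics. Let $k$ be the dimension of the feasible set. An exact, internally stable and disturbance-tolerant algorithm exists if and only if some of the channels form $k$ spanning trees and the others satisfy a Hall-type condition involving the ranks of the constraints. Whenever the condition holds, integral feedback achieves global exponential convergence. We obtain exact message sizes for several families of networks and show that deciding the condition is NP-hard in general.

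**Index Terms:** Distributed optimization; integral feedback; communication requirements.

## I. Introduction

In distributed optimization, a group of agents minimizes a sum of private objectives, subject to private constraints, by exchanging signals over a network. Two properties matter beyond convergence. The signals should have low dimension, and small errors in computing or transmitting them should have a small effect.

Wang, Mou and Anderson [1] address both properties with integral feedback. Each agent integrates its disagreement with its neighbors and keeps the integral to itself, so only the estimate in $\mathbb R^n$ is shared; see also [2]. Their robustness result concerns disturbances added to the estimates. A disturbance that reaches an integrator, such as an offset in a received signal, is never forgotten.

The saddle-point dynamics of [3], [4] share $2n$ scalars, and Bin, Notarnicola and Parisini [5] establish the robustness of this structure. The self-healing methods of Donato Ridgley, Freeman and Lynch [6] return to $n$ scalars, but their internal states grow without bound. Those authors describe this as a fundamental trade-off for methods that apply the Laplacian once per step. Messages can also be shortened by changing the transmitted direction over time, using a shared random seed [7].

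These works treat particular algorithms or templates. We ask what the constraints and the network require of *every* time-invariant algorithm. The contributions are as follows.

**(i)** We give a necessary and sufficient condition for a robust algorithm to exist. It covers arbitrary linear constraints, and directed or undirected networks with point-to-point, broadcast or multicast channels. Necessity holds for nonlinear algorithms with any finite memory.

**(ii)** Whenever the condition holds, an integral-feedback update is globally exponentially stable and input-to-state stable. On undirected broadcast networks we also determine what is needed when the constraint matrices are private. There the update needs no gain tuning.

**(iii)** For unconstrained problems under broadcast, $n$ scalars per agent suffice exactly when some agent is adjacent to all others, and some graphs need $2n$. Large $\kappa$-regular, $\kappa$-connected graphs need exactly $n+\lceil n/\kappa\rceil$. Known constraints can bring the requirement below $n$.

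**(iv)** Deciding whether a robust algorithm exists is NP-hard, even for $n=1$.

**Table I. Comparison on a $\kappa$-connected undirected broadcast network**

| Algorithm | Scalars shared per agent | Local constraints | Bounded signals without disturbance | Recovers from integrator errors |
|---|---|---|---|---|
| Integral feedback [1] | $n$ | Private | Yes | No |
| Saddle-point dynamics [3]–[5] | $2n$ | None | Yes | Yes |
| Self-healing [6] | $n$ | None | No | Yes |
| Theorem 2 | At most $n+\lceil n/\kappa\rceil$ | Private | Yes | Yes |
| Theorem 1, as in Corollary 1(a) | At most $k+\lceil (n-p)/\kappa\rceil$ | Known matrices of rank $p$ | Yes | Yes |

Several of our tools come from other fields. Counting the dimension of equilibrium messages goes back to the theory of economic mechanisms [8]. Linear consistency checks on graphs appear in equality testing [9], [10], whose broadcast version is studied in [11]. Generic coefficients are standard in network coding [12], [13], and Hall conditions with a surplus are used to construct sparse codes [14]. Summing along a tree and redistributing the result is the usual approach to all-reduce operations [15]. Lower bounds such as [16] count the total bits needed for an approximate solution, which is a different resource. To our knowledge, the characterization below is new.

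Section II formulates the question. Section III presents the updates and the results, and Section IV proves them. Section V works out two examples, and Section VI concludes.

*Notation:* The symbols $\operatorname{col}$ and $\operatorname{diag}$ denote vertical and block-diagonal stacking, and $A^+$ is the pseudoinverse. The vector $\mathbf e_i$ is a standard basis vector, and $\mathbf 1$ is the all-ones vector. For numbers $h_i$ indexed by agents, $h(S)=\sum_{i\in S}h_i$. The constant $C$ may change from line to line.

## II. Problem Formulation

The agents are $\mathcal V=\{1,\dots,m\}$, with $m\ge2$. As in [1], they seek a solution $x^*\in\mathbb R^n$ of

$$
\text{minimize } F(x)=\sum_{i=1}^m f_i(x)\quad\text{subject to } A_ix=b_i,\quad i\in\mathcal V. \tag{1}
$$

Put $A=\operatorname{col}\{A_i\}$ and $b=\operatorname{col}\{b_i\}\in\operatorname{image}A$. The rows of $A$ may be dependent. Define

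$$
k=\dim\ker A\ge1,\qquad k_S=\dim\bigcap_{i\in S}\ker A_i\quad(\emptyset\ne S\subseteq\mathcal V).
$$

The columns of $U\in\mathbb R^{n\times k}$ are an orthonormal basis of $\ker A$. Only agent $i$ knows $f_i$ and $b_i$. The network and the matrices $A_i$ may be used in designing the algorithm. Theorem 2 treats the case in which the $A_i$ are private too.

A *network* is a finite set $\mathcal C$ of channels. Channel $e$ carries one real signal $w_e(t)$ from its sender to a set of listeners. An agent *sees* the channels that it sends or listens to. Agent $i$ sends $d_i$ channels, whose signals form $w_i\in\mathbb R^{d_i}$. In a *broadcast network* on a connected undirected graph $\mathbb G$, the listeners of each channel are the neighbors of its sender. In a *point-to-point network*, each channel has one listener.

For the lower bound we use only the *test problems*, in which $f_i(x)=\frac12\|x-c_i\|^2$. Their data $\theta=(c_1,\dots,c_m,b)$ range over $\Theta=\mathbb R^{mn}\times\operatorname{image}A$, and their solution is

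$$
x^*(\theta)=A^+b+\frac1m UU^\top\sum_i c_i. \tag{2}
$$

With $\theta_i=(c_i,b_i)$, an *algorithm* is a system

$$
\dot\xi_i=\varphi_i(\xi_i,w,\theta_i)+v_i,\qquad
w_i=\psi_i(\xi_i,w,\theta_i),\qquad
x_i=\chi_i(\xi_i,w,\theta_i). \tag{3}
$$

The state $\xi_i$ has any finite dimension, $v_i$ is a disturbance, and $x_i$ is the estimate. The three maps are $C^\infty$ and depend on $w$ only through the channels that agent $i$ sees. The signal equations must be well posed: they determine $w$ as a smooth function of $(\xi,\theta)$, with $I-\partial\psi/\partial w$ nonsingular.

**Definition 1.** The algorithm is *robust* if, for every $\theta\in\Theta$, the undisturbed system has an equilibrium $\xi^*$ with the following properties, for some $\gamma,\delta>0$.

- **(R1)** At $\xi^*$, every $x_i$ equals $x^*(\theta)$.
- **(R2)** If $v=0$ and $\|\xi(0)-\xi^*\|\le\delta$, then $\|\xi(t)-\xi^*\|\le\gamma\|\xi(0)-\xi^*\|$ for all $t\ge0$.
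- **(R3)** If $\xi(0)=\xi^*$ and $v$ is constant with $\|v\|\le\delta$, then $\|x_i(t)-x^*(\theta)\|\le\gamma\|v\|$ for all $i$ and $t\ge0$.

The problem is to decide which networks admit a robust algorithm.

**Remark 1.** The definition is deliberately weak. It is local, involves only quadratic objectives and constant disturbances, and allows non-isolated equilibria. Under a disturbance, only the estimates must stay bounded. It does exclude growing states as in [6] and time-varying encodings as in [7].

## III. The Algorithms and Main Results

### A. Preliminary results

**Integral feedback with a private integrator.** Without constraints, the update of [1] is

$$
\dot x_i=-\nabla f_i(x_i)-\sum_{j\in\mathcal N_i}(x_i-x_j)-y_i,\qquad
\dot y_i=\sum_{j\in\mathcal N_i}(x_i-x_j),
$$

where $\mathcal N_i$ is the set of neighbors of $i$. It relies on the conservation of $\sum_i y_i=0$. A nonzero constant added to one $\dot y_i$ makes this sum grow linearly. On a test problem $\sum_i x_i$ then grows linearly as well, so (R3) fails.

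**Independent representatives** (Rado [17], in the defect form of Perfect [18]). Let $W_1,\dots,W_N$ be subspaces of a finite-dimensional real vector space. The largest dimension spanned by a choice of one vector from each $W_t$ is

$$
\min_{T\subseteq\{1,\dots,N\}}\Big(\dim\sum_{t\in T}W_t+N-|T|\Big). \tag{4}
$$

**Decentralized stabilization** (Wang and Davison [19]). Consider a linear time-invariant plant whose inputs and outputs are divided among stations. A *fixed mode* is a number that is a closed-loop eigenvalue under every block-diagonal static output feedback. Finite-dimensional linear controllers, one per station, can make the closed loop Hurwitz if and only if every fixed mode has negative real part.

### B. The proposed updates and main results

**Definition 2.** A network is *admissible* if its channels can be split as $\mathcal C=\mathcal X\sqcup\mathcal Y$ so that the following hold.

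- **(C1)** Each channel of $\mathcal Y$ can be assigned one of its listeners so that the resulting sender–listener edges, ignoring direction, split into $k$ spanning trees on $\mathcal V$.
- **(C2)** For every nonempty $S\subseteq\mathcal V$, the set $\mathcal X(S)$ of channels of $\mathcal X$ seen by some member of $S$ satisfies

$$
|\mathcal X(S)|\ \ge\ k_S+\sum_{i\in S}(d_i-k). \tag{5}
$$

The channels in $\mathcal Y$ will balance the gradients. Those in $\mathcal X$ will carry a linear encoding of $x^*$, on which agent $i$ performs $h_i:=d_i-k$ checks. By (C1), $|\mathcal X|=k+h(\mathcal V)$.

To describe the update, call a linear map of $(w,b)\in\mathbb R^{\mathcal C}\times\operatorname{image}A$ *local to $i$* if it depends only on $b_i$ and the channels that $i$ sees.

**Definition 3.** A *scheme* consists of linear maps $X_i,Q_i,H_i$ local to $i$, with values in $\mathbb R^n$, $\mathbb R^k$ and $\mathbb R^{h_i}$ respectively, such that:

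- **(S1)** The map $w\mapsto\operatorname{col}\{Q_i(w,0),H_i(w,0)\}_{i\in\mathcal V}$ is invertible.
- **(S2)** If $H_j(w,b)=0$ for all $j$, then $X_i(w,b)=A^+b+\frac1mU\sum_jQ_j(w,b)$ for all $i$.

Given a scheme, agent $i$ stores $w_i$, a controller state $\eta_i$ and a vector $q_i\in\mathbb R^k$. It runs

$$
\begin{aligned}
x_i&=X_i(w,b), &
\rho_i&=\operatorname{col}\{Q_i(w,b)-q_i,\ H_i(w,b)\},\\
\operatorname{col}\{\dot w_i,\dot\eta_i\}&=K_i\operatorname{col}\{\rho_i,\eta_i\},\qquad &
\dot q_i&=\varepsilon\big(U^\top x_i-q_i-U^\top\nabla f_i(x_i)\big).
\end{aligned} \tag{6}
$$

The transmitted signal is thus the integral of a filtered local residual. We use the hypothesis under which [1] proves exponential convergence.

**Assumption 1.** Each $f_i$ is convex with an $\ell$-Lipschitz gradient. Problem (1) has a solution $x^*$, and $a^\top[\nabla F(x^*+a)-\nabla F(x^*)]\ge\omega\|a\|^2$ for all $a$ and some $\omega>0$.

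**Theorem 1.** *The following are equivalent: (a) a robust algorithm exists; (b) a scheme exists; (c) the network is admissible.*

*If they hold, there are matrices $K_i$ and a gain $\varepsilon>0$, depending only on the network, the $A_i$, $\ell$ and $\omega$, with the following property. For every problem satisfying Assumption 1, update (6) has an equilibrium $\xi^*$ at which all $x_i=x^*$. There are $\gamma,\lambda>0$ such that, for every initial state and every bounded measurable disturbance $v$ added to the state equations,*

$$
\|\xi(t)-\xi^*\|\le\gamma\Big(e^{-\lambda t}\|\xi(0)-\xi^*\|+\sup_{s\le t}\|v(s)\|\Big). \tag{7}
$$

**Remark 2.** Let $s_i$ be the number of channels of $\mathcal Y$ sent by $i$. Let $\operatorname{in}_{\mathcal X}(S)$ count the channels of $\mathcal X(S)$ whose sender is outside $S$. Then (5) reads

$$
\operatorname{in}_{\mathcal X}(S)\ \ge\ k_S+s(S)-k|S|. \tag{8}
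$$

Formally setting $k=0$, so that (1) is just a linear equation, leaves $\operatorname{in}_{\mathcal C}(S)\ge k_S$. This is the cut condition of multicast network coding [12], [13]. Corollary 2 shows that cuts no longer suffice once there is something to optimize.

The next result returns to the setting of [1], with private constraint matrices and unit gains. Write $\boldsymbol x=\operatorname{col}\{x_i\}$ and $\nabla f(\boldsymbol x)=\operatorname{col}\{\nabla f_i(x_i)\}$. Given a matrix $B$, put $E=\operatorname{col}\{B,\operatorname{diag}\{A_i\}\}$ and $\beta=\operatorname{col}\{0,b\}$, and consider

$$
\dot{\boldsymbol x}=-\nabla f(\boldsymbol x)-E^\top(y+z),\qquad
\dot y=E\boldsymbol x-\beta,\qquad
\dot z=-z+E\boldsymbol x-\beta. \tag{9}
$$

**Theorem 2.** *Suppose a broadcast network is admissible for the unconstrained problem, that is, with $k=k_S=n$. Then there is a matrix $B$, depending only on the network and $n$, such that (9) can be implemented on the network with each $A_i$ known only to agent $i$. Under Assumption 1, each $\|x_i(t)-x^*\|$ is bounded by the right-hand side of (7), for a suitable equilibrium $\xi^*$.*

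The hypothesis of Theorem 2 is also necessary for a method that is robust for all choices of the $A_i$. This follows from Theorem 1 with $A=0$.

**Corollary 1.** *Let $d^*$ be the least $d$ for which a robust algorithm exists when every agent of $\mathbb G$ broadcasts $d$ scalars.*

*(a) Suppose $\mathbb G$ is $\kappa$-vertex-connected, every $A_i$ has rank $p$, and $p\le\lceil(n-p)/\kappa\rceil$. Then*

$$
d^*\le k+\lceil (n-p)/\kappa\rceil.
$$

*Equality holds if $\mathbb G$ is also $\kappa$-regular and $m>(\kappa+1)k$.*

*(b) Without constraints, $n\le d^*\le2n$. Moreover, $d^*=n$ if and only if some agent is adjacent to all others. If $\mathbb G$ is obtained by attaching one leaf to each vertex of a connected graph with more than $n$ vertices, then $d^*=2n$.*

**Corollary 2.** *Consider unconstrained problems on point-to-point networks.*

*(a) Suppose each pair $i,j$ is joined by $d_{ij}$ channels in each direction. A robust algorithm exists if and only if the multigraph with edge multiplicities $d_{ij}$ contains $n$ edge-disjoint spanning trees.*

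*(b) Without this symmetry, deciding whether a robust algorithm exists is NP-hard, even for $n=1$. The problem is not in coNP unless NP $=$ coNP.*

**Remark 3.** A ring with $n/2$ channels each way on every link carries at least $n$ scalars across every cut in each direction. By Corollary 2(a), robustness needs at least $n(m-1)/m$ channels each way, nearly twice as many. By Corollary 2(b), no family of efficiently checkable inequalities on the network alone can replace the choice of $\mathcal Y$ in Definition 2, unless NP $=$ coNP.

## IV. Analysis

### A. Steady-state analysis

We first reduce an arbitrary nonlinear algorithm to linear algebra.

**Lemma 1.** *If a robust algorithm exists, then a scheme exists.*

**Proof.** **Choice of a regular instance.** Eliminate $w$ from (3) and set $v=0$. Let $\Psi(\xi,\theta)$ collect the vector field and all the errors $x_i-x^*(\theta)$. We claim that for almost every $\theta$, at every zero $(\xi,\theta)$ of $\Psi$, the space $\ker D\Psi$ projects onto $\Theta$.

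Let $Z_r$ be the set of zeros at which $D\Psi$ has rank $r$. Near a point of $Z_r$, choose $r$ components of $\Psi$ with independent differentials. Their common zero set is locally a manifold that contains $Z_r$. At points of $Z_r$, its tangent space is $\ker D\Psi$. Countably many such manifolds cover all the sets $Z_r$. Sard's theorem, applied to their projections to $\Theta$, proves the claim.

Fix such an instance and linearize (3) at the equilibrium in Definition 1. From now on $\xi,w,\theta,x_i$ denote increments. With $w$ eliminated,

$$
\dot\xi=J\xi+N\theta+v,\qquad \boldsymbol x=O\xi+O'\theta .
$$

The map (2) is linear. By the claim, for every $\theta\in\Theta$ the equation

$$
J\xi+N\theta=0 \tag{10}
$$

has a solution at which all $x_i=x^*(\theta)$.

**Use of robustness.** For fixed $t$, the flow is smooth in the initial state and in a constant disturbance. Hence (R2) and (R3) imply that $e^{Jt}$ and $O\int_0^te^{J\tau}d\tau$ are bounded on $t\ge0$. The second bound gives $\ker J\subseteq\ker O$. Therefore *every* solution of (10) has all $x_i=x^*(\theta)$.

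The first bound shows that the eigenvalue $0$ of $J$, if present, is semisimple. So $J$ has exactly $\operatorname{rank}J$ nonzero eigenvalues, counted with multiplicity. Their product is the sum of the principal minors of that order. Thus some principal submatrix $J_{II}$ with $|I|=\operatorname{rank}J$ is nonsingular.

Set the state coordinates outside $I$ to zero and discard their equations. The remaining system has a unique solution for each $\theta$. This solution satisfies all of (10): the vector $J\xi+N\theta$ lies in $\operatorname{image}J$, and restriction to the coordinates $I$ is injective on that space.

**Elimination of the states.** Restore the signals $w$, and restrict the data to $c_i=Uq_i$. Let $\zeta_i\in\mathbb R^{\nu_i}$ be the retained states of agent $i$. Its retained equilibrium equations and its signal equations are $\nu_i+d_i$ linear equations. They involve only $\zeta_i$, $q_i$, $b_i$ and the channels that $i$ sees.

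The coefficient matrix of $(\zeta_i,q_i)$ in these equations has full column rank. To see this, extend a vector in its kernel by setting $w$, $b$ and all other agents' variables to zero. This gives a solution of the whole system. Any other agent outputs $0$, which by (2) must equal $Uq_i/m$. So $q_i=0$, and uniqueness gives $\zeta_i=0$.

It follows that $d_i\ge k$. After invertible row operations, the equations of agent $i$ express $\zeta_i$ as a local map of $(w,b)$ and otherwise read

$$
q_i=Q_i(w,b),\qquad H_i(w,b)=0,
$$

where $Q_i,H_i$ are local and $H_i$ has $d_i-k$ components. Substituting for $\zeta_i$ and $q_i$ in the output gives a local map $X_i$. Uniqueness gives (S1), and correctness of the outputs gives (S2). ∎

### B. Splitting the channels

**Lemma 2.** *If a scheme exists, then the network is admissible.*

**Proof.** **The split.** Put $H=\operatorname{col}\{H_i\}$. For now set $b=0$ and regard all maps as matrices acting on $w$. By (S2), $\sum_i(Q_i-U^\top X_i)$ vanishes on $\ker H$. It therefore equals $\sum_i\Lambda_iH_i$ for some matrices $\Lambda_i$. The matrices

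$$
G_i=Q_i-U^\top X_i-\Lambda_iH_i
$$

are local and sum to zero.

The matrix $\operatorname{col}\{U^\top X_1,H,G_2,\dots,G_m\}$ is square. If $w$ is in its kernel, then $U^\top X_iw=0$ for all $i$ by (S2), and $G_iw=0$ for all $i$. Hence all $Q_iw=0$, and $w=0$ by (S1). So this matrix is nonsingular.

By Laplace expansion, there is a split $\mathcal C=\mathcal X\sqcup\mathcal Y$ for which both

$$
\operatorname{col}\{U^\top X_1,H\}\big|_{\mathcal X}
\quad\text{and}\quad
\operatorname{col}\{G_2,\dots,G_m\}\big|_{\mathcal Y} \tag{11}
$$

are square and nonsingular. In particular, $|\mathcal Y|=(m-1)k$.

**The trees.** In column $e$ of $\operatorname{col}\{G_1,\dots,G_m\}$, the blocks sum to zero and vanish at agents that do not see $e$. That column is therefore a combination of the vectors

$$
(\mathbf e_i-\mathbf e_j)\otimes\mathbf e_l,\qquad i\text{ the sender of }e,\quad j\text{ a listener of }e,\quad 1\le l\le k.
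$$

By multilinearity of the second determinant in (11), we can select one such vector for each $e\in\mathcal Y$ so that the selected vectors are independent. For each $l$, the selected edges $\{i,j\}$ form a forest. There are $(m-1)k$ edges in total, so all $k$ forests are spanning trees. This proves (C1).

**The Hall condition.** Let $x\in\mathbb R^n$. Since the first matrix in (11) is nonsingular, there is a vector $u$ supported on $\mathcal X$ with

$$
H(u,Ax)=0,\qquad U^\top X_1(u,Ax)=U^\top x.
$$

By (S2) and $U^\top A^+=0$, every $X_i(u,Ax)$ equals $A^+Ax+UU^\top x=x$.

Fix a nonempty $S$ and an agent $i\in S$. Consider the map on $\mathbb R^{\mathcal X}$ given by

$$
u\longmapsto\big((H_j(u,0))_{j\in S},\ X_i(u,0)\big).
$$

Its first component is onto $\mathbb R^{h(S)}$ by (11). If $A_jx=0$ for all $j\in S$, then by locality the vector $u$ constructed above is mapped to $(0,x)$. So the map has rank at least $h(S)+k_S$. It depends only on the coordinates in $\mathcal X(S)$, which proves (C2). ∎

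**Lemma 3.** *If the network is admissible, then a scheme exists.*

**Proof.** Recall that $|\mathcal X|=k+h(\mathcal V)$. Applying (5) to $S=\mathcal V\setminus\{i\}$ and using $k_S\ge k$ gives $h_i\ge0$.

**The checks.** The space $\mathcal U=\mathbb R^{\mathcal X}\times\operatorname{image}A$ has dimension $n+h(\mathcal V)$. Let $\mathcal L_i\subseteq\mathcal U^*$ be the space of functionals local to $i$. For nonempty $S$, condition (5) gives

$$
\dim\sum_{i\in S}\mathcal L_i=|\mathcal X(S)|+n-k_S\ \ge\ n+h(S). \tag{12}
$$

We choose the $h_i$ components of $H_i$ in $\mathcal L_i$ so that:

1. the restrictions of all components of $H$ to $\{b=0\}$ are independent;
2. for each $j$, the components of $H$ together with $\mathcal L_j$ span $\mathcal U^*$.

To see that each requirement can be met, apply (4) to a list containing $h_i$ copies of $\mathcal L_i$. A sublist $T$ whose members come from the set of agents $S$ has $|T|\le h(S)$.

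For requirement 1, restrict the functionals to $\{b=0\}$. A nonempty sublist then spans a space of dimension $|\mathcal X(S)|\ge h(S)\ge|T|$. So the minimum in (4) is $h(\mathcal V)$.

For requirement 2 with a fixed $j$, work modulo $\mathcal L_j$. By (12) applied to $S\cup\{j\}$, the expression in (4) is at least

$$
n+h(S\cup\{j\})-\dim\mathcal L_j+h(\mathcal V)-|T|\ \ge\ \dim(\mathcal U^*/\mathcal L_j).
$$

Each of these $m+1$ rank conditions therefore holds outside the zero set of a nonzero polynomial in the coefficients of $H$. A generic choice satisfies all of them.

**The estimates.** Let $\mathcal K=\ker H\subseteq\mathcal U$. By requirement 1, the projection $\mathcal K\to\operatorname{image}A$ is onto and has a $k$-dimensional kernel. The same is true of $A:\mathbb R^n\to\operatorname{image}A$. Hence there is an isomorphism

$$
\Xi:\mathcal K\to\mathbb R^n\quad\text{with}\quad A\,\Xi(u,b)=b.
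$$

By requirement 2, every functional on $\mathcal K$ is the restriction of a member of $\mathcal L_i$. So for each $i$ there is a local map $X_i$ that equals $\Xi$ on $\mathcal K$.

**The gradients.** Regard the signals on $\mathcal Y$ as flows along the edges of the $k$ trees. Let the $l$th entry of $G_i(w)$ be the net outflow from $i$ in the $l$th tree. The map $G_i$ is local and $\sum_iG_i=0$. If all $G_i(w)$ vanish, then $w$ vanishes on $\mathcal Y$, because a tree has no nonzero circulation.

Put $Q_i=U^\top X_i+G_i$. Suppose $H(w,b)=0$. Then all $X_i(w,b)$ equal one vector $x$ with $Ax=b$, and $\frac1m\sum_iQ_i(w,b)=U^\top x$. This gives (S2).

If in addition $b=0$ and all $Q_i(w,0)=0$, then $x=0$. Since $\Xi$ is injective, $w$ vanishes on $\mathcal X$. Then all $G_i(w)=0$, so $w=0$. This gives (S1). ∎

### C. Proof of Theorem 1

Lemmas 1–3 give (a) $\Rightarrow$ (b) $\Leftrightarrow$ (c). It remains to prove (7) for a given scheme. On the test problems, update (6) is linear and has the form (3), so (7) also gives (b) $\Rightarrow$ (a).

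**The inner loop.** Let $M$ be the invertible matrix in (S1). For each $(q,b)$, the residual $\rho$ has a unique zero $w^\circ(q,b)$, which is linear in $(q,b)$. Thus $\rho=M(w-w^\circ)$.

Consider the plant $\dot w=u$, $\rho=Mw$, in which station $i$ has input $u_i$ and output $\rho_i$, both in $\mathbb R^{d_i}$. The feedback $u=0$ gives the spectrum $\{0\}$. The feedback $u=\rho$ gives the spectrum of $M$, which does not contain $0$. So there are no fixed modes. By [19], we can choose the $K_i$ so that the closed-loop matrix $\mathcal A$ is Hurwitz.

In (6), the vector $\zeta=\operatorname{col}\{w-w^\circ(q,b),\eta\}$ then satisfies

$$
\dot\zeta=\mathcal A\zeta+\mathcal B\dot q
$$

for a constant matrix $\mathcal B$. Choose $\Sigma\succ0$ with $\Sigma\mathcal A+\mathcal A^\top\Sigma=-I$.

**The outer loop.** Define

$$
q_i^*=U^\top\big(x^*-\nabla f_i(x^*)\big),\qquad \tilde q_i=q_i-q_i^*,\qquad a=\frac1m\sum_i\tilde q_i .
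$$

Optimality gives $U^\top\nabla F(x^*)=0$, so the mean of the $q_i^*$ is $U^\top x^*$. By (S2), $\|x_i-x^*-Ua\|\le C\|\zeta\|$. Therefore

$$
\dot{\tilde q}_i=\varepsilon\Big(a-\tilde q_i-U^\top[\nabla f_i(x^*+Ua)-\nabla f_i(x^*)]+r_i\Big),\qquad \|r_i\|\le C\|\zeta\|.
$$

In particular, $(\tilde q,\zeta)=0$ is an equilibrium at which all $x_i=x^*$. Averaging over $i$ and using Assumption 1, we obtain

$$
\begin{aligned}
a^\top\dot a&\le\varepsilon\Big(-\frac\omega m\|a\|^2+C\|\tilde q\|\|\zeta\|\Big),\\
\tilde q^\top\dot{\tilde q}&\le\varepsilon\Big(-\frac12\|\tilde q\|^2+C_0\|a\|^2+C\|\tilde q\|\|\zeta\|\Big).
\end{aligned}
$$

Also $\|\dot q\|\le C\varepsilon(\|\tilde q\|+\|\zeta\|)$. None of these constants depends on $\varepsilon$ or $b$, and they depend on the $f_i$ only through $\ell$.

Take $\mu=\omega/(mC_0)$ and $V=\frac12\|a\|^2+\frac\mu2\|\tilde q\|^2+\zeta^\top\Sigma\zeta$. Then

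$$
\dot V\le-\frac{\varepsilon\mu}2\|\tilde q\|^2+C\varepsilon\|\tilde q\|\|\zeta\|-(1-C\varepsilon)\|\zeta\|^2 .
$$

For small $\varepsilon$ the right-hand side is negative definite.

**Disturbances.** The pair $(\tilde q,\zeta)$ is an invertible linear function of $\xi-\xi^*$. With a disturbance we thus have

$$
\dot V\le-2\lambda V+C\sqrt V\,\|v\| \tag{13}
$$

for some $\lambda>0$. The comparison lemma, applied to $\sqrt V$, gives (7). ∎

### D. Proof of Theorem 2

**Construction of $B$.** Take the scheme of Lemma 3 with $A=0$, and let $R=\Xi^{-1}:\mathbb R^n\to\mathbb R^{\mathcal X}$. Then $\ker H=\operatorname{image}R$ and $X_iR=I$. So the rows $R_e$ of the channels that agent $i$ sees have rank $n$.

For agent $i$, choose a basis of the rows of the channels of $\mathcal X$ that it sends, and let $r_i$ be its size. Extend it to $n$ independent rows using $n-r_i$ channels to which $i$ listens.

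Define $u(\boldsymbol x)\in\mathbb R^{\mathcal X}$ by $u_e(\boldsymbol x)=R_ex_j$, where $j$ sends $e$. Let $B_i\boldsymbol x$ consist of:

- the $n-r_i$ numbers $u_e(\boldsymbol x)-R_ex_i$ for the added channels;
- the $d_i-n$ entries of $H_iu(\boldsymbol x)$.

Put $B=\operatorname{col}\{B_i\}$. It vanishes on consensus vectors. Conversely, if $B\boldsymbol x=0$, then $u(\boldsymbol x)=Rx$ for some $x$. For each $i$, we then have $R_e(x_i-x)=0$ for $n$ independent rows, so $x_i=x$. Hence

$$
\ker B=\{\mathbf 1\otimes x:x\in\mathbb R^n\}. \tag{14}
$$

**Implementation.** Agent $i$ stores the entries of $y$ and $z$ belonging to $B_i$ and $A_i$. It broadcasts the $r_i$ numbers $R_ex_i$ for its basis, and the $d_i-r_i$ entries of $y+z$ belonging to $B_i$. This uses $d_i$ channels.

The signals of the first kind allow agent $i$ to evaluate $B_i\boldsymbol x$. Block $i$ of $E^\top(y+z)$ involves only its own entries and those of the $B_j$ for neighbors $j$. Since $\mathbb G$ is undirected, it receives these as signals of the second kind.

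**Stability.** By (14), $\ker E=\mathbf 1\otimes\ker A$. Optimality therefore gives a vector $y^*$ with $E^\top y^*=-\nabla f(\boldsymbol x^*)$, where $\boldsymbol x^*=\mathbf 1\otimes x^*$. Let $\xi^*=(\boldsymbol x^*,y^*,0)$.

Put $\tilde x=\boldsymbol x-\boldsymbol x^*$ and $g=\nabla f(\boldsymbol x)-\nabla f(\boldsymbol x^*)$. Let $\tilde y$ be the orthogonal projection of $y-y^*$ onto $\operatorname{image}E$. Then

$$
\dot{\tilde x}=-g-E^\top(\tilde y+z),\qquad \dot{\tilde y}=E\tilde x,\qquad \dot z=-z+E\tilde x.
$$

Define $V_0=\frac12(\|\tilde x\|^2+\|\tilde y\|^2+\|z\|^2)$ and $W=(\tilde y-2z)^\top E\tilde x$. Cocoercivity of $\nabla f$ and Young's inequality give

$$
\begin{aligned}
\dot V_0&=-\tilde x^\top g-\|z\|^2\le-\ell^{-1}\|g\|^2-\|z\|^2,\\
\dot W&\le-\tfrac12\|E\tilde x\|^2-\tfrac12\|E^\top\tilde y\|^2+C(\|g\|^2+\|z\|^2).
\end{aligned}
$$

Write $\tilde x=\mathbf 1\otimes a+x^\perp$, where $a\in\ker A$ and $x^\perp\perp\ker E$. Then $\|x^\perp\|\le C\|E\tilde x\|$, and

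$$
\omega\|a\|\le\|\nabla F(x^*+a)-\nabla F(x^*)\|\le\sqrt m\,(\|g\|+\ell\|x^\perp\|).
$$

So $\|\tilde x\|\le C(\|g\|+\|E\tilde x\|)$. Also $\|\tilde y\|\le C\|E^\top\tilde y\|$.

For small $\mu>0$, the function $V=V_0+\mu W$ is therefore a positive definite quadratic form in $(\tilde x,\tilde y,z)$ with $\dot V\le-2\lambda V$. With a disturbance it satisfies (13), which proves the bound. ∎

### E. Proof of Corollary 1

Write $d=k+h$, so that $|\mathcal X|=k+mh$. Let $\mathcal N[S]$ consist of $S$ and all its neighbors.

**(a)** Take $h=\lceil(n-p)/\kappa\rceil$ and fix a rooted spanning tree of $\mathbb G$. Each agent other than the root puts $k$ channels into $\mathcal Y$ and assigns them to its parent. This gives (C1), and every agent has at least $h$ channels in $\mathcal X$.

If $\mathcal N[S]\ne\mathcal V$, connectivity gives $|\mathcal N[S]|\ge|S|+\kappa$. Hence

$$
|\mathcal X(S)|\ge h|S|+n-p\ge h|S|+k_S.
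$$

If $\mathcal N[S]=\mathcal V$, then $|\mathcal X(S)|=k+mh$. In this case (5) follows from $k_S\le k+p(m-|S|)$ and $p\le h$.

For the lower bound, sum (5) over all singletons. On a $\kappa$-regular graph each channel is seen by $\kappa+1$ agents, so

$$
(\kappa+1)(k+mh)\ge m(n-p+h).
$$

If $m>(\kappa+1)k$, this gives $\kappa h>n-p-1$, and hence $h\ge\lceil(n-p)/\kappa\rceil$.

**(b)** Lemma 1 gives $d^*\ge n$. Part (a) with $p=0$ and $\kappa=1$ gives $d^*\le2n$.

If $h=0$, then $|\mathcal X|=n$, and (5) says that every agent sees every channel of $\mathcal X$. The sender of such a channel is adjacent to all others. Conversely, if such an agent exists, use it as the root in (a) with $h=0$.

Finally, let $\mathbb G$ have $t>n$ attached leaves and $m=2t$ vertices. The leaves see disjoint sets of channels, so $t(n+h)\le n+2th$. Thus $h\ge n-n/t>n-1$. ∎

### F. Proof of Corollary 2

**(a)** Given $n$ edge-disjoint spanning trees, direct them toward agent 1 and put the corresponding channels into $\mathcal Y$. The right-hand side of (8) is $0$ if $1\in S$ and $n$ otherwise. In the second case, the reverse channels of each tree supply a channel of $\mathcal X$ entering $S$. So the network is admissible.

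Conversely, take an admissible split and a partition of $\mathcal V$ into $t$ parts. Summing (8) over the parts shows that at least $nt+(m-1)n-mn=n(t-1)$ channels of $\mathcal X$ join different parts. By (C1), so do at least $n(t-1)$ channels of $\mathcal Y$.

Each edge of the multigraph accounts for two channels, so at least $n(t-1)$ edges join different parts. By the theorem of Tutte and Nash-Williams [20], [21], this inequality for all partitions is equivalent to the existence of $n$ edge-disjoint spanning trees.

**(b)** It is NP-complete to decide whether the edges of a 4-regular graph split into two Hamiltonian cycles [22]. Given such a graph, split one vertex into two vertices $\alpha,\alpha'$ of degree two. There are three ways to do this. The original graph has the required decomposition exactly when one of the three new graphs splits into two Hamiltonian paths from $\alpha$ to $\alpha'$.

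Orient a new graph so that indegree equals outdegree at every vertex, and regard each arc as a channel. Then $d_\alpha=d_{\alpha'}=1$, all other $d_i$ equal $2$, and there are $2m-2$ channels. We claim that, for $n=1$, this network is admissible exactly when the two paths exist.

Suppose it is admissible. Then $|\mathcal X|=|\mathcal Y|=m-1$. By (5) for singletons, vertex $i$ has degree at least $d_i$ in $\mathcal X$. Summing degrees forces equality, so its degree in $\mathcal Y$ is $d_i$ as well. The spanning tree $\mathcal Y$ is therefore a Hamiltonian path from $\alpha$ to $\alpha'$.

The set $\mathcal X$ consists of a path from $\alpha$ to $\alpha'$ and disjoint cycles. The vertex set $S$ of a cycle would see only $|S|$ channels of $\mathcal X$, whereas (5) demands $|S|+1$. So $\mathcal X$ is also a Hamiltonian path.

Conversely, let $\mathcal X$ and $\mathcal Y$ be two such paths. Then (C1) holds, and every nonempty $S$ meets at least $1+|S\setminus\{\alpha,\alpha'\}|$ edges of $\mathcal X$, which is (5).

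The original instance is thus a disjunction of three admissibility questions. This proves NP-hardness. If admissibility were in coNP, the Hamiltonian decomposition problem would be in coNP too. ∎

## V. Examples

The examples below are exact calculations; no numerical simulation is used.

### A. A ring of agents in the plane

Let $n=2$, and let $\mathbb G$ be a ring with an even number $m\ge4$ of agents. Even agents broadcast their first coordinate $x_i[1]$, and odd agents broadcast $x_i[2]$. For odd $i$, let $B_i\boldsymbol x$ consist of the two differences $x_i[1]-x_{i\pm1}[1]$. For even $i$, use $x_i[2]-x_{i\pm1}[2]$.

This matrix satisfies (14), which is the only property of $B$ used in the stability proof. So (9) is robust with three scalars per agent, compared with four for the saddle-point dynamics. By Corollary 1(b), two are not enough.

### B. The five-agent network of [1]

The first simulation in [1] has $n=20$, three constraints per agent, and the edges $12,13,14,23,34,45$. The algorithm there shares 20 scalars per agent.

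A set that meets both $\{1,2,3\}$ and $\{4,5\}$ sees every channel. In the two calculations below, the right-hand side of (5) increases with $|S|$ and equals $|\mathcal X|$ at $S=\mathcal V$. It therefore suffices to check the sets $\{2\}$, $\{5\}$, $\{1,2,3\}$ and $\{4,5\}$.

*Arbitrary private constraints.* Theorem 2 applies with $k=20$ and $d=20+h$. Agents 2 and 5 see disjoint sets of channels, so $2(20+h)\le20+5h$. Hence $d\ge27$.

For $d=27$, direct 7 trees toward agent 1 and 13 toward agent 4. The agents then send $(14,7,7,20,7)$ channels of $\mathcal X$. The four sets see $28,27,48,48$ channels and need $27,27,41,34$. So the exact requirement is **27** scalars per agent, compared with 40 for doubling.

*Known constraint matrices.* Suppose $A$ has full row rank 15, so that $k=5$ and $k_S=20-3|S|$. Each tree needs a channel sent by agent 4 or 5, so $s_4+s_5\ge5$. Inequality (8) for $S=\{5\}$ reads $d-s_4\ge12+s_5$. Hence $d\ge17$.

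For $d=17$, direct all five trees toward agent 4. The four sets see $36,29,53,53$ channels and need $29,29,47,38$. So the exact requirement is **17** scalars per agent.

## VI. Conclusion

We have characterized the networks on which constrained distributed optimization can be solved exactly, stably and robustly by a smooth time-invariant algorithm. Each free direction of the feasible set requires a spanning tree of channels, and the remaining channels must satisfy a Hall condition. Linear integral feedback works on every such network, so neither nonlinearity nor additional memory can save a channel.

Our designs use the network topology offline, and their convergence rates have not been optimized. Open questions include how much speed is lost at the minimum message size, and whether the exact requirement can be computed efficiently for undirected broadcast networks.
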